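\documentclass[10pt,b5paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\paragraph}[runin]{\normalfont\itshape}{}{0pt}{}[.]
\titlespacing*{\paragraph}{0pt}{0.7em}{0.5em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Mult}{Mult}

\title{Discrete total variation under the multinomial:\\
a short proof of the expansion of the expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X\sim\Mult(N;\mathbf p)$ be a histogram with $n\ge3$ ordered bins, and let
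$d_{\mathbf p}=\sum_{j=1}^{n-1}|X_{j+1}-X_j-N(p_{j+1}-p_j)|$ be its centered discrete total
variation. Bani\'c and Elezovi\'c proved a three-term expansion of $\E(d_{\mathbf p})$ with
oscillating coefficients, uniformly for $\mathbf p$ away from the boundary of the simplex. Their
proof combines a weighted local Edgeworth theorem with an Euler--Maclaurin formula for functions
with a corner. We give a short, self-contained proof that needs neither. The mean absolute
deviation of an edge is exactly one nonsingular integral, whose kernel is the generating function
of the Bernoulli polynomials, and one Taylor expansion under the integral sign gives the theorem.
The same argument yields every order, a closed formula for all coefficients, and a remainder bound
valid for every $N$.
\end{abstract}

\medskip\noindent{\sloppy\textbf{Keywords:} discrete total variation; multinomial distribution;
mean absolute deviation; asymptotic expansion; Laplace's method; Bernoulli polynomials.\par}

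\section{Introduction}

In a series of papers, Bani\'c and Elezovi\'c study the mean and variance of the discrete total
variation of a multinomial histogram, first under the uniform law~\cite{p1,p2} and then under a
general one~\cite{p3,p4}. When $X\sim\Mult(N;\mathbf p)$ is compared with its own law, the
statistic is the \emph{matched} one,
\[
	d_{\mathbf p}=\sum_{j=1}^{n-1}\bigl|X_{j+1}-X_j-N(p_{j+1}-p_j)\bigr|.
\]
This paper gives a simpler proof of the main theorem of~\cite{p3}.

That theorem~\cite[Theorem~4.3, with Lemma~4.1]{p3} states that, for fixed $n\ge3$ and uniformly
over $\min_jp_j\ge p_{\min}>0$,
\begin{equation}\label{eq:intro}
	\E(d_{\mathbf p})=\sqrt{\frac{2N}{\pi}}\sum_{j=1}^{n-1}s_j
	\Bigl[1+\frac{c_j^{(1)}(N)}{N}+\frac{c_j^{(2)}(N)}{N^2}\Bigr]+O(N^{-5/2}).
\end{equation}
Here $Ns_j^2$ is the variance of $X_{j+1}-X_j$. The coefficients, written out in
\eqref{eq:c1}--\eqref{eq:c2}, involve cumulants and Bernoulli polynomials evaluated at the
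fractional part of $N(p_{j+1}-p_j)$.

The proof in~\cite[\S5]{p3} approximates every point probability of an edge and then sums over
the lattice. To make the errors summable it needs a local Edgeworth theorem with a polynomial
weight, and hence bounds on six derivatives of a Fourier remainder in four regions. Evaluating the
sum then takes an Euler--Maclaurin formula with a corner, a list of Hermite integrals, and a parity
lemma.

We do the summation first, and exactly. It is a geometric sum, and it produces the kernel
$e^{\theta z}/(e^z-1)$, where $\theta$ is the fractional part above. The pole of this kernel
cancels because the edge is centered. What remains is a single Laplace integral, which we expand
using Cauchy's inequality for Taylor coefficients. The Bernoulli polynomials are the coefficients
of the kernel, and half-integer orders are absent because odd Gaussian moments vanish. No limit
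theorem, summation formula or result of~\cite{p3} is used.

The ingredients have a long history. Absolute moments of sums were expanded through characteristic
functions by von Bahr~\cite{vonbahr}, and expansions for moments of lattice sums were derived by
Hall~\cite{hall}. Inversion integrals with a geometric kernel are standard in saddlepoint
approximation on a lattice; see Daniels~\cite{daniels} for tail probabilities and Huang and
Oosterlee~\cite{huang} for expectations of positive parts. Our expansion step is a case of
Perron's form of Laplace's method~\cite{perron,osullivan}, which we prove with the uniformity
required. Periodic Bernoulli corrections go back to Esseen~\cite{esseen}; see
also~\cite[\S\S22--23]{br}. Complete expansions are known for the uniform
multinomial~\cite[Theorem~5.5]{p1}, and for the mean absolute deviation of the binomial and other
classical laws~\cite{mad,madfamily}. Those proofs also begin with an exact identity, but one
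special to the law at hand. The contribution here is the observation that a single centered
inversion integral gives all of \eqref{eq:intro}, including its lattice terms and its uniformity,
and leads to the closed formula \eqref{eq:ck}.

Notation is fixed in \S\ref{sec:basics}, and the integral is derived in \S\ref{sec:exact}. In
\S\ref{sec:asymp} we state the expansion for one edge and deduce the theorem. The expansion is
proved in \S\ref{sec:proof}. The separate results of~\cite[\S6]{p3}, on a reference law different
from $\mathbf p$, are not considered.

\section{Edge variables: basics}
\label{sec:basics}

Throughout, $X\sim\Mult(N;\mathbf p)$ with $N\ge1$. We write $[z^r]f$ for the coefficient of $z^r$
in $f$, and put $(-1)!!=1$. The Bernoulli polynomials are defined by
\begin{equation}\label{eq:bernoulli}
	\frac{ze^{\theta z}}{e^z-1}=\sum_{r\ge0}B_r(\theta)\frac{z^r}{r!},\qquad |z|<2\pi .
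\end{equation}

\begin{definition}[Edge variables and parameters]
For $1\le j\le n-1$ put
\begin{gather*}
	\mu_j=p_{j+1}-p_j,\qquad \tau_j=p_j+p_{j+1},\qquad w_j=1-\tau_j,\\
	s_j^2=\tau_j-\mu_j^2,\qquad \sigma_j^2=Ns_j^2,\qquad
	\theta_j=N\mu_j-\lfloor N\mu_j\rfloor,
\end{gather*}
and $\tilde D_j=X_{j+1}-X_j-N\mu_j$, so that $d_{\mathbf p}=\sum_j|\tilde D_j|$. The index $j$ is
dropped when the edge is fixed.
\end{definition}

One trial changes $X_{j+1}-X_j$ by an increment $\xi$ that equals $-1,0,1$ with probabilities
$p_j,w,p_{j+1}$. Its mean is $\mu$ and its variance is $s^2$. Since $|\mu|\le\tau$,
\begin{equation}\label{eq:s-bounds}
	\tau w\le s^2\le\tau\le1 .
\end{equation}
The trials are independent, so
\[
	\E e^{z\tilde D}=M(z)^N,\qquad M(z):=\E e^{z(\xi-\mu)} .
\]

\paragraph{Cumulants} Near the origin $\log M(z)=\sum_{r\ge2}\kappa_rz^r/r!$, where $\kappa_r$ are
the cumulants of $\xi$ and $\kappa_2=s^2$. For $s>0$ put $\lambda_r=\kappa_r/s^r$. The values of the
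cumulants serve only to make the final coefficients explicit. The moment $m_r=\E\xi^r$, $r\ge1$,
is $\mu$ for odd $r$ and $\tau$ for even $r$, so the usual recursion
$\kappa_r=m_r-\sum_{l=1}^{r-1}\binom{r-1}{l-1}\kappa_lm_{r-l}$ gives
\begin{align*}
	\kappa_3&=\mu(1-3\tau)+2\mu^3,\\
	\kappa_4&=\tau-3\tau^2-\mu^2(4-12\tau)-6\mu^4,\\
	\kappa_5&=\mu(1-15\tau+30\tau^2)+\mu^3(20-60\tau)+24\mu^5,\\
	\kappa_6&=\tau-15\tau^2+30\tau^3-\mu^2(16-150\tau+270\tau^2)\\
	&\qquad-\mu^4(120-360\tau)-120\mu^6 .
\end{align*}

\section{The matched statistic: an exact integral}
\label{sec:exact}

By linearity, $\E(d_{\mathbf p})$ is a sum of mean absolute deviations, one for each edge. Each of
them is a single integral.

\begin{proposition}[Exact per-edge integral]\label{prop:exact}
For every $N$, every $\mathbf p$ and every edge,
\begin{equation}\label{eq:exact}
	\E|\tilde D|=\frac1\pi\int_{-\pi}^{\pi}(M^N)'(it)\,\frac{e^{i\theta t}}{e^{it}-1}\,dt .
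\end{equation}
\end{proposition}

\begin{proof}
For an integer $m$, the quotient $(e^{imt}-1)/(e^{it}-1)$ equals $\sum_{0\le l<m}e^{ilt}$ if
$m\ge0$, and $-\sum_{m\le l<0}e^{ilt}$ if $m<0$. Its average over $[-\pi,\pi]$ is therefore
$\mathbf 1\{m\ge1\}$. Take $m=\tilde D+\theta$. This is an integer, and it is at least $1$ exactly
when $\tilde D>0$. Since $\E\tilde D=0$,
\[
	\E|\tilde D|=2\E\bigl[\tilde D\,\mathbf 1\{\tilde D>0\}\bigr]
	=\frac1\pi\int_{-\pi}^{\pi}
	\frac{\E\bigl[\tilde D\,(e^{it(\tilde D+\theta)}-1)\bigr]}{e^{it}-1}\,dt ,
\]
the expectation being a finite sum. By $\E\tilde D=0$ again, the numerator is
$e^{i\theta t}\E[\tilde De^{it\tilde D}]=e^{i\theta t}(M^N)'(it)$.
\end{proof}

\begin{remark}[A two-term De Moivre identity]
Although we shall not need it, the integral can be evaluated. We have
\[
	e^{\mu z}M'(z)=\E\bigl[(\xi-\mu)(e^{z\xi}-1)\bigr]
	=(e^z-1)\bigl[p_{j+1}(1-\mu)+p_j(1+\mu)e^{-z}\bigr].
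\]
If $S$ is a sum of $N-1$ independent increments and $\nu=\lfloor N\mu\rfloor$, then
\eqref{eq:exact} becomes
\[
	\E|\tilde D|=2N\bigl[p_{j+1}(1-\mu)\Pr(S=\nu)+p_j(1+\mu)\Pr(S=\nu+1)\bigr].
\]
For $p_j=0$ this is De Moivre's binomial formula~\cite{dz}, and for the uniform law it is
equivalent to~\cite[Theorem~4.1]{p1}. It can also be read as an instance of the discrete zero-bias
identity of Goldstein and Xia~\cite{gx}.
\end{remark}

\section{Asymptotic expectation of the matched statistic}
\label{sec:asymp}

All coefficients of the expansion come from powers of one series. For an edge with $s>0$ put
\begin{equation}\label{eq:U}
\begin{gathered}
	U(x)=\sum_{r\ge3}\frac{2\lambda_r}{r!}\,x^{r-2}
	=\frac{\lambda_3}{3}x+\frac{\lambda_4}{12}x^2+\frac{\lambda_5}{60}x^3
	+\frac{\lambda_6}{360}x^4+\cdots,\\
	q_{k,m}=[x^m]\,\bigl(1+U(x)\bigr)^{1/2-k}.
\end{gathered}
\end{equation}

\begin{lemma}[Per-edge expansion to all orders]\label{lem:edge}
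For each integer $L\ge1$ there is a constant $C_L$, depending only on $L$, such that for every
$N\ge1$ and every edge with $0<\tau<1$,
\begin{equation}\label{eq:edge}
	\E|\tilde D|=\sqrt{\frac2\pi}\,\sigma
	\Bigl[\,\sum_{k=0}^{L-1}\frac{c^{(k)}(N)}{N^k}+R_L\Bigr],
	\qquad |R_L|\le\frac{C_L}{w^{L+1/2}\,\sigma^{2L}} .
\end{equation}
Here $c^{(0)}=1$ and, for $k\ge1$,
\begin{equation}\label{eq:ck}
	c^{(k)}(N)=(-1)^k(2k-3)!!\sum_{r=0}^{2k}\frac{(r-1)B_r(\theta)}{r!\,s^r}\,q_{k,2k-r}.
\end{equation}
In particular,
\begin{align}
	c^{(1)}(N)&=\frac{\lambda_3^2-\lambda_4}{24}-\frac{B_2(\theta)}{2s^2},\label{eq:c1}\\
	c^{(2)}(N)&=\frac{24\lambda_6-120\lambda_3\lambda_5-75\lambda_4^2
	+350\lambda_3^2\lambda_4-175\lambda_3^4}{5760}\notag\\
	&\quad+\frac{5\lambda_3^2-3\lambda_4}{48s^2}B_2(\theta)
	-\frac{\lambda_3}{6s^3}B_3(\theta)+\frac{B_4(\theta)}{8s^4}.\label{eq:c2}
\end{align}
\end{lemma}

The proof is given in \S\ref{sec:proof}. The case $L=3$ contains~\cite[Lemma~4.1]{p3}, where
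$c_j^{(1)}$ is written $c_j$.

\begin{remark}[Structure of the expansion]
The factor $r-1$ removes $B_1$ from \eqref{eq:ck}. Since $B_r(0)=B_r(1)$ for $r\ne1$, every
coefficient is a continuous periodic function of $N\mu$. The term $r=0$ is the smooth part of the
coefficient. The term $r=2k$ equals $(-1)^kB_{2k}(\theta)/(2^kk!\,s^{2k})$, which is the
``Gaussian backbone'' of~\cite[Remark~4.4]{p3}. As long as $w$ stays away from $0$, the relative
error is $O((Ns^2)^{-L})$, even if $n$ and $\mathbf p$ vary with $N$.
\end{remark}

\begin{theorem}[Expansion of $\E(d_{\mathbf p})$]\label{thm:main}
Fix $n\ge3$, $p_{\min}>0$ and an integer $L\ge1$. Uniformly over the probability vectors
$\mathbf p$ with $\min_jp_j\ge p_{\min}$,
\begin{equation}\label{eq:main}
	\E(d_{\mathbf p})=\sqrt{\frac{2N}{\pi}}\sum_{j=1}^{n-1}s_j
	\sum_{k=0}^{L-1}\frac{c_j^{(k)}(N)}{N^k}+O(N^{1/2-L}).
\end{equation}
\end{theorem}

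\begin{proof}
Every edge leaves out at least one bin, so $w_j\ge p_{\min}$, and \eqref{eq:s-bounds} gives
$s_j\ge p_{\min}$. By Lemma~\ref{lem:edge}, edge $j$ contributes an error of at most
\[
	C_L\,w_j^{-L-1/2}\sigma_j^{1-2L}\le C_L\,p_{\min}^{1/2-3L}\,N^{1/2-L}.
\]
Summing over the $n-1$ edges proves \eqref{eq:main}.
\end{proof}

The cases $L=3$ and $L=1$ are the two assertions of~\cite[Theorem~4.3]{p3}: the expansion
\eqref{eq:intro}, and its leading term with uniform error $O(N^{-1/2})$. The extension to empty
bins noted there follows too. If $\mathbf p$ is fixed and all $\tau_j<1$, the edges with $\tau_j=0$
have $\tilde D_j=0$ and can be omitted, and Lemma~\ref{lem:edge} applies to the others.

\paragraph{Check: four equiprobable bins} We test \eqref{eq:ck} one order beyond
\eqref{eq:intro}. For the uniform law on four bins, $\theta=0$, $s^2=\frac12$ and
$M(z)=\cosh^2(z/2)$, so
\[
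	U(x)=-\frac{x^2}{12}+\frac{x^4}{90}-\frac{17x^6}{10080}+\cdots .
\]
Hence $q_{3,2}=\frac5{24}$, $q_{3,4}=\frac1{384}$, $q_{3,6}=-\frac{17}{193536}$, and
\[
	c^{(3)}=-3\Bigl(\frac{17}{193536}+\frac1{2304}-\frac1{288}+\frac1{756}\Bigr)=\frac5{1024}.
\]
This agrees with the exact value from~\cite[Theorem~4.5]{p1},
\[
	\E|\tilde D|=\frac N{4^N}\binom{2N}{N}
	=\sqrt{\frac N\pi}\Bigl(1-\frac1{8N}+\frac1{128N^2}+\frac5{1024N^3}+\cdots\Bigr).
\]

\section{Proof of the per-edge expansion}
\label{sec:proof}

We restrict the integral \eqref{eq:exact} to a fixed neighborhood of the origin, expand it there,
and read off the coefficients.

\paragraph{Notation for this section} The edge is fixed and $0<\tau<1$, so $s>0$ by
\eqref{eq:s-bounds}. Put $\delta=1/15$ and $\gamma=1-\cos\delta$. The constant $C$ and those
implied by $O$ are absolute; those implied by $O_L$ depend only on $L$.

\subsection{Step 1: restriction to small $t$}

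Let $\delta\le|t|\le\pi$, and let $\xi'$ be an independent copy of $\xi$. The event
$|\xi-\xi'|=1$ has probability $2w\tau$, so
\[
	1-|M(it)|^2=\E\bigl[1-\cos t(\xi-\xi')\bigr]\ge2w\tau(1-\cos t)\ge2\gamma ws^2 .
\]
Thus $|M(it)|\le e^{-\gamma ws^2}$. Also $|e^{it}-1|\ge2|t|/\pi$ and
\[
	|M'(it)|=\bigl|\E\bigl[(\xi-\mu)(e^{it(\xi-\mu)}-1)\bigr]\bigr|\le s^2|t| .
\]
Since $(M^N)'=NM^{N-1}M'$, this range contributes $O(\sigma^2e^{-\gamma w\sigma^2})$ to
\eqref{eq:exact}.

Now let $z$ be complex with $|z|\le3\delta$. Since $|\xi-\mu|\le2$, we have
$\E|\xi-\mu|^r\le2^{r-2}s^2$ for $r\ge2$. As $\sum_{r\ge3}2^{r-2}/r!<1$, it follows that
\[
	\bigl|M(z)-1-\tfrac12s^2z^2\bigr|\le s^2|z|^3,\qquad |M(z)-1|\le s^2|z|^2 .
\]
Using $|\log(1+y)-y|\le|y|^2$ for $|y|\le\frac12$, we can write
\begin{equation}\label{eq:A}
	\log M(z)=\tfrac12s^2z^2A(z),\qquad |A(z)-1|\le2|z|+2|z|^2<\tfrac12 ,
\end{equation}
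with $A$ analytic. In the notation \eqref{eq:U}, $A(z)=1+U(sz)$. Differentiating
$M^N=e^{\sigma^2z^2A/2}$ shows that the integrand of \eqref{eq:exact} is the value at $z=it$ of
$\sigma^2F(z)e^{\sigma^2z^2A(z)/2}$, where
\begin{equation}\label{eq:F}
	F(z):=\bigl(A(z)+\tfrac12zA'(z)\bigr)\,\frac{ze^{\theta z}}{e^z-1}.
\end{equation}
Put $\Psi_u(z):=F(z)e^{-u^2A(z)/2}$. The substitution $t=u/\sigma$ gives
\begin{equation}\label{eq:local}
	\frac{\E|\tilde D|}{\sqrt{2/\pi}\,\sigma}
	=\frac1{\sqrt{2\pi}}\int_{|u|\le\delta\sigma}\Psi_u\Bigl(\frac{iu}{\sigma}\Bigr)\,du
	+O\bigl(\sigma e^{-\gamma w\sigma^2}\bigr).
\end{equation}

\subsection{Step 2: one Taylor expansion}

We expand $\Psi_u(z)=\sum_{r\ge0}\psi_r(u)z^r$ in $z$, with the real number $u$ held fixed. On the
disc $|z|\le2\delta$ we have $\operatorname{Re}A\ge\frac12$ and $|F|\le C$, by \eqref{eq:A},
Cauchy's inequality for $A'$, and $0\le\theta<1$. Hence $|\Psi_u|\le Ce^{-u^2/4}$ on that disc, and
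Cauchy's inequality gives, for all real $u$,
\[
	\Bigl|\psi_r(u)\Bigl(\frac{iu}{\sigma}\Bigr)^r\Bigr|\le C\,2^{-r}v^r e^{-u^2/4},
	\qquad v:=\frac{|u|}{\delta\sigma}.
\]
The integral in \eqref{eq:local} runs over $v\le1$. Discard the terms with $r\ge2L$, and extend the
integrals of the terms with $r<2L$ to $v>1$. In both operations $v^r\le v^{2L}$, so together they
cost at most $2C\int_{\mathbb R}v^{2L}e^{-u^2/4}\,du=O_L(\sigma^{-2L})$. Therefore
\begin{equation}\label{eq:expanded}
	\frac{\E|\tilde D|}{\sqrt{2/\pi}\,\sigma}
	=\sum_{r=0}^{2L-1}\frac{(i/\sigma)^r}{\sqrt{2\pi}}\int_{\mathbb R}u^r\psi_r(u)\,du
	+O_L\bigl(\sigma^{-2L}+\sigma e^{-\gamma w\sigma^2}\bigr).
\end{equation}
Since $w\le1$ and $e^{-\gamma w\sigma^2}=O_L((w\sigma^2)^{-L-1/2})$, the remainder satisfies the
bound in \eqref{eq:edge}.

\subsection{Step 3: the coefficients}

Each $\psi_r$ is even in $u$, so the terms of \eqref{eq:expanded} with odd $r$ vanish. For $r=2k$
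we use the Gaussian moment formula, valid with the principal power when $\operatorname{Re}A>0$:
\[
	\frac1{\sqrt{2\pi}}\int_{\mathbb R}u^{2k}\,\Psi_u(z)\,du=(2k-1)!!\,F(z)A(z)^{-k-1/2}.
\]
The integral converges uniformly on $|z|\le2\delta$, so Taylor coefficients may be taken under the
integral sign. As $\sigma^2=Ns^2$, the term $r=2k$ of \eqref{eq:expanded} is $c^{(k)}(N)/N^k$ with
\begin{equation}\label{eq:perron}
	c^{(k)}(N)=\frac{(-1)^k(2k-1)!!}{s^{2k}}\,[z^{2k}]\,F(z)A(z)^{-k-1/2}.
\end{equation}
In particular $c^{(0)}=1$. This proves \eqref{eq:edge}, and only algebra remains.

Put $Q=A^{1/2-k}=\sum_mq_{k,m}s^mz^m$. Then
\[
	\bigl(A+\tfrac12zA'\bigr)A^{-k-1/2}=Q-\frac{zQ'}{2k-1}
	=\sum_{m\ge0}\frac{2k-1-m}{2k-1}\,q_{k,m}s^mz^m .
\]
Multiplying by \eqref{eq:bernoulli} gives $FA^{-k-1/2}$. Its coefficient of $z^{2k}$ comes from the
terms with $m=2k-r$, and this turns \eqref{eq:perron} into \eqref{eq:ck}.

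For $k=1,2$, formula \eqref{eq:ck} reads
\begin{align*}
	c^{(1)}&=q_{1,2}-\frac{B_2(\theta)}{2s^2},\\
	c^{(2)}&=-q_{2,4}+q_{2,2}\frac{B_2(\theta)}{2s^2}+q_{2,1}\frac{B_3(\theta)}{3s^3}
	+\frac{B_4(\theta)}{8s^4}.
\end{align*}
Inserting \eqref{eq:U} into the binomial series
\begin{align*}
	(1+U)^{-1/2}&=1-\tfrac12U+\tfrac38U^2-\cdots,\\
	(1+U)^{-3/2}&=1-\tfrac32U+\tfrac{15}8U^2-\tfrac{35}{16}U^3+\tfrac{315}{128}U^4-\cdots
\end{align*}
gives
\begin{gather*}
	q_{1,2}=\frac{\lambda_3^2-\lambda_4}{24},\qquad q_{2,1}=-\frac{\lambda_3}2,\qquad
	q_{2,2}=\frac{5\lambda_3^2-3\lambda_4}{24},\\
	q_{2,4}=-\frac{\lambda_6}{240}+\frac{\lambda_3\lambda_5}{48}+\frac{5\lambda_4^2}{384}
	-\frac{35\lambda_3^2\lambda_4}{576}+\frac{35\lambda_3^4}{1152}.
\end{gather*}
These values yield \eqref{eq:c1} and \eqref{eq:c2}, and Lemma~\ref{lem:edge} is proved.\qed

\section{Conclusion}

The expansion of Bani\'c and Elezovi\'c, with its explicit coefficients and uniform remainder,
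follows from the identity \eqref{eq:exact} and one Taylor expansion. The smooth and lattice
corrections need no separate treatment, since both are contained in the product \eqref{eq:perron}:
the cumulants enter through $A$, and the position of the mean in its lattice cell enters through
the Bernoulli kernel. The argument is the same for every truncation order, so it also gives the
complete expansion of $\E(d_{\mathbf p})$.

\end{document}
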